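\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Rres}{\widehat{R}_{\mathrm{RES}}}
\newcommand{\Rdel}{\widehat{R}_{\mathrm{DEL}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Three Sharp Thresholds for Overfitting by $L_q$ Stable Learning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L_q$ stability coefficient of a learning rule measures how the deletion of one training
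example changes the loss at a \emph{fresh} test point. \citet{AS19} showed that it controls the
leave-one-out estimate but not the training error, for which they needed a second family of
coefficients. Their counterexample is very stable under one distribution and much less stable
under others.

We determine, up to universal constants, what can be said without the second family when
the coefficient is at most $\beta$ under \emph{every} distribution. With $n$ examples, the
worst expected generalization gap of an arbitrary rule is of order $\min\{1,n^{2/q}\beta\}$.
For empirical risk minimizers, $n^{2/q}$ is replaced by an explicit factor that grows like
$n^{2/q-1/q^2}$ for $q>1$ and like $n\log n$ for $q=1$. Running a minimizer on a bootstrap
resample reduces its excess risk to order $n^{1/q}\beta$, and in general no learner does better.
In particular, mean-square stability of order $1/n$ under every distribution still permits
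training error zero together with risk one, and for minimizers it gives exactly the rate
$n^{-1/4}$. The first two lower bounds come from rules that count the repeated examples in their
input. The matching upper bounds need stability only under empirical versions of the data
distribution.
\end{abstract}

\noindent\textbf{Keywords:} algorithmic stability, lower bounds, resubstitution estimate,
deleted estimate, empirical risk minimization, learnability.

\section{Introduction}
\label{sec:intro}

Stability entered learning theory through the analysis of the leave-one-out, or
\emph{deleted}, estimate. \citet{RW78} and \citet{DW79} observed that removing one example
seldom changes the prediction of a local rule at a new point, whatever the distribution, and
deduced that the deleted estimate is accurate. \citet{KR99} called this property hypothesis
stability, and \citet{CG16} extended it to higher moments under the name $L_q$ stability.
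Guarantees of this kind often hold for all distributions at once. Bagging, for instance,
provides one for any base rule with bounded predictions \citep{SBW24}.

A second line of work concerns the training error, or \emph{resubstitution} estimate.
\citet{BE02} bounded its deviation from the risk under uniform stability. Their bound was improved
by \citet{FV19} and \citet{BKZ20}, whose method was adapted to moment conditions by \citet{YL23}.
The optimal tail under uniform stability is now known \citep{NN26,D26}. For rules that minimize
the training error, exactly or asymptotically, \citet{MNPR06} and \citet{SSSS10} proved that
suitable notions of stability characterize consistency and learnability.

The two lines of work differ in where the loss is measured:
\begin{enumerate}
\item Bounds for the deleted estimate use \emph{out-of-sample} stability, where the test point is
independent of the training set.
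\item Bounds for the resubstitution estimate use \emph{in-sample} stability, where the test point
may be the example that is removed or replaced.
\end{enumerate}
\citet{AS19} made this distinction explicit for $L_q$ stability. Their tail bound for the deleted
estimate uses the out-of-sample coefficients $\beta_q$, while their bound for the resubstitution
estimate also uses in-sample coefficients $\gamma_q$. They showed that $\gamma_q$ cannot simply be
dropped, using a short-range nearest neighbor rule from \citet{KN02}. This rule memorizes its
training set, and a test point drawn from a continuous distribution rarely notices.

A test point drawn from a discrete distribution does notice. This suggests the question studied
here: \emph{how much can a rule overfit if it is $L_q$ stable out of sample under every
distribution?} We answer it for every $q\ge1$. For fixed $q>1$ there are three different
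thresholds. Stability $o(n^{-2/q})$ forces any rule to generalize. Stability $o(n^{-2/q+1/q^2})$
forces an empirical risk minimizer to generalize and to be consistent. Stability $o(n^{-1/q})$ of a
minimizer forces the problem to be learnable, although the minimizer itself may fail to learn it.
Each statement becomes false when $o(\cdot)$ is replaced by $O(\cdot)$. We also find the price of
dropping $\gamma_q$ from exponential tail bounds.

The first two lower bounds rest on the fact that a distribution which exposes memorization also
produces repeated examples, so a rule can count repeats and overfit only when there are few.
An unconstrained rule can stop memorizing at the first repeat. A minimizer has to keep fitting the
data, so it must improve its predictions instead, and stability limits how fast it can do so.
This limit produces the term $1/q^2$. For the upper bounds, we train the rule on a resample from a
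pool of $N$ examples and follow its risk as $N$ increases to infinity.

The closest earlier result is the counterexample of \citet{KN02} and \citet{AS19}. It gives only
the exponent $1/q$, as explained in Section~\ref{sec:stability}. Two ideas in our proofs are
borrowed. The use of an empirical distribution on about $n^2$ points, which $n$ draws can hardly
tell from the true distribution, comes from the main converse lemma of \citet{SSSS10}. The use of
exchangeability to bound stability under all distributions goes back to \citet{RW78}.
\citet{CLB26} study a complementary question, the loss of accuracy caused by imposing stability.
To our knowledge, the three thresholds have not been identified before.

\section{Setup and Notations}
\label{sec:setup}

A learning problem consists of a hypothesis space $\cH$, an instance space $\cX$ and a loss
$\ell:\cH\times\cX\to[0,1]$. A learning rule $\A$ maps finite sequences of instances to hypotheses.
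Rules whose stability we discuss are deterministic and symmetric, that is, they ignore the order of
their input. Measurability is assumed throughout.

Let $S_n=(X_1,\dots,X_n)$ and $X$ consist of independent draws from a distribution $P$, where
$n\ge2$. We write $S_n^{-i}$ for $S_n$ without its $i$th entry, $S_{n-1}=S_n^{-n}$, and $S+x$ for
the sequence $S$ with $x$ appended. The risk of $h$ is $R(h)=\E\ell(h,X)$, and
$R^\star=\inf_{h}R(h)$. For $1\le q<\infty$, let $\|Y\|_q=(\E|Y|^q)^{1/q}$. Logarithms are natural.

\subsection{Risk Estimators}

With $\Rhat(h,S_n)=\frac1n\sum_i\ell(h,X_i)$, the resubstitution and deleted estimates are
\[
\Rres=\Rhat(\A(S_n),S_n),\qquad \Rdel=\frac1n\sum_{i=1}^n\ell(\A(S_n^{-i}),X_i).
\]
The expected smallest training error, $\mu_n=\E\inf_h\Rhat(h,S_n)$, satisfies
\begin{equation}
\label{eq:mu}
\mu_n\le\min\{R^\star,\ \E\Rres\}.
\end{equation}

A rule is an \emph{empirical risk minimizer} (ERM) if it minimizes $\Rhat(\cdot,S)$ on every input
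$S$. It is an \emph{$\eta$-ERM} at size $n$ if $\E\Rres\le\mu_n+\eta$ under every distribution,
and an \emph{asymptotic ERM} if this holds with $\eta=\eta_n\to0$. A rule \emph{generalizes} if
$\sup_P\E|R(\A(S_n))-\Rres|\to0$, and it is \emph{consistent} if
$\sup_P(\E R(\A(S_n))-R^\star)\to0$. A problem is \emph{learnable} if some rule, possibly
randomized, is consistent.

\section{Notions of Stability for Learning Rules}
\label{sec:stability}

We first recall the two coefficients of \citet{AS19}, in the form they take for symmetric rules.

\begin{definition}[Out-of-Sample and In-Sample Stability]
\begin{align*}
\beta_q(n,P)&=\|\ell(\A(S_n),X)-\ell(\A(S_{n-1}),X)\|_q,\\
\gamma_q(n,P)&=\|\ell(\A(S_n),X_n)-\ell(\A(S_{n-1}),X_n)\|_q.
\end{align*}
\end{definition}

Our lower bounds use the first of the next two quantities. Our upper bounds use the second, which
is smaller and depends on the distribution.

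\begin{definition}[Distribution-Free and Plug-In Stability]
Let $P_N$ be the empirical distribution of $N$ independent draws from $P$. Define
\[
\bar\beta_q(n)=\sup_Q\beta_q(n,Q),\qquad
\beta^*_q(n,P)=\max_{2n\le N\le n^2}\big(\E\,\beta_q^q(n,P_N)\big)^{1/q},
\]
where $Q$ ranges over all distributions on $\cX$. Thus $\beta_q^*(n,P)\le\bar\beta_q(n)$.
\end{definition}

Bounds on $\beta_q$ in terms of moments pass to $\beta_q^*$ unchanged: if
$\beta_q^q(n,Q)\le\int f\,dQ$ for all empirical distributions $Q$ of draws from $P$, then
$\beta_q^*(n,P)^q\le\int f\,dP$. The ridge regression bound of \citet{CG16} has this form.

The short-range nearest neighbor rule predicts the label of the nearest training input if that
input lies within distance $o(1/n)$, and a default label otherwise. Let $Q$ be uniform on $n$
equally spaced inputs in $[0,1]$, none of which has the default label. For large $n$, removing $X_n$
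changes the loss whenever $X=X_n$ and this example occurs only once in $S_n$. That event has
probability at least $1/(en)$, so $\bar\beta_q(n)\ge(en)^{-1/q}$. The rules constructed for
Theorems~\ref{thm:general} and~\ref{thm:erm} overfit just as badly and are much more stable.

\section{Main Results}
\label{sec:main}

Each theorem pairs an upper bound with an example. In Theorems~\ref{thm:general}--\ref{thm:learn},
the example is a single rule that works for all sample sizes. We begin with arbitrary rules.

\begin{theorem}[Arbitrary rules]
\label{thm:general}
\emph{(a)} For every rule, distribution and $q\ge1$,
\[
\gamma_q(n,P)\le(2n^2)^{1/q}\beta_q^*(n,P),\qquad
\big|\E[R(\A(S_n))-\Rres]\big|\le4n^{2/q}\beta_q^*(n,P).
\]
\emph{(b)} There is a rule, with losses in $\{0,1\}$, such that $\bar\beta_q(n)\le(12/n^2)^{1/q}$
for all $n\ge2$ and $q\ge1$, while $\Rres=0$ and $R(\A(S_n))=1$ almost surely under every atomless
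distribution.
\end{theorem}

Our principal result concerns minimizers. The relevant factor is
\begin{equation}
\label{eq:Phi}
\Phi_q(n)=n^{1/q}\int_1^{1+n^{1/q}}u^{-1/q}\,du.
\end{equation}
Note that $\Phi_1(n)=n\log(n+1)$, and that $\Phi_q(n)\sim\frac{q}{q-1}n^{2/q-1/q^2}$ for fixed
$q>1$.

\begin{theorem}[Empirical risk minimizers]
\label{thm:erm}
Let $q\ge1$.
\emph{(a)} If $\A$ is an $\eta$-ERM at size $n$, then for every $P$,
\[
\E R(\A(S_n))\le\mu_n+\eta+100\,\Phi_q(n)\,\beta_q^*(n,P).
\]
\emph{(b)} There is an ERM such that $\bar\beta_q(n)\le6/\Phi_q(n)$ for all $n\ge2$, while
$\Rres=R^\star=0$ and $R(\A(S_n))=1$ almost surely under every atomless distribution.
\end{theorem}

By \eqref{eq:mu}, part (a) bounds both the expected excess risk and the expected generalization
gap. The form of $\Phi_q$ has a simple informal explanation. A sample of size $n$ from $N$ equally
likely points has about $k=n^2/N$ repeats. The test point equals the removed example with
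probability $1/N$, so a rule with stability $\beta$ overfits such samples by at most about
$(n^2/k)^{1/q}\beta$. It may behave differently when there are fewer repeats. However, in a sample
with $j$ repeats, the removed example is a repeated one with probability about $j/n$, so the $j$th
repeat moves the risk by at most about $(n/j)^{1/q}\beta$. The total,
\[
\Big((n^2/k)^{1/q}+\sum_{j\le k}(n/j)^{1/q}\Big)\beta,
\]
is balanced at $k\approx n^{1/q}$, where it has order $\Phi_q(n)\beta$.

This reasoning suggests creating repeats on purpose. Given $2n-1$ examples, let $\A^*$ draw $n$ of
them uniformly with replacement and run $\A$ on the result.

\begin{theorem}[Learnability]
\label{thm:learn}
\emph{(a)} If $\A$ is an $\eta$-ERM at size $n$, then for every $P$ and $q\ge1$,
\[
\E R(\A^*(S_{2n-1}))\le R^\star+\eta+8n^{1/q}\beta_q^*(n,P).
\]
\emph{(b)} There is a problem with an ERM such that $\bar\beta_q(n)\le2n^{-1/q}$ for all $n\ge2$
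and $q\ge1$, and on which every rule, at every sample size, has worst-case expected excess risk at
least $1/4$.
\end{theorem}

Multiplying the loss by a number in $(0,1]$ scales all risks and stability coefficients by that
number. The examples are therefore sharp at every stability level $\beta$: each worst case is,
up to universal constants, the smaller of $1$ and $\beta$ times the factor in the table below.
The last two columns give the resulting orders for $\beta=1/n$ and fixed $q>1$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Quantity (in expectation) & Factor & $\beta=1/n$ & $\beta=1/n$, $q=2$\\
\hline
Gap of an arbitrary rule & $n^{2/q}$ & $\min\{1,n^{2/q-1}\}$ & $1$\\
Gap or excess risk of an ERM & $\Phi_q(n)$ & $n^{-(1-1/q)^2}$ & $n^{-1/4}$\\
Excess risk attainable given a stable ERM & $n^{1/q}$ & $n^{-(1-1/q)}$ & $n^{-1/2}$\\
\hline
\end{tabular}
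\end{center}

\begin{corollary}[Thresholds]
\label{cor:thresholds}
Fix $q\ge1$.
\begin{enumerate}
\item[(i)] A rule with $\bar\beta_q(n)=o(n^{-2/q})$ generalizes.
\item[(ii)] An asymptotic ERM with $\bar\beta_q(n)=o(1/\Phi_q(n))$ generalizes and is consistent.
\item[(iii)] A problem that has an asymptotic ERM with $\bar\beta_q(n)=o(n^{-1/q})$ is learnable.
\end{enumerate}
Each statement is false with $O(\cdot)$ in place of $o(\cdot)$. Moreover, for problems whose set of
loss functions $\{\ell(h,\cdot):h\in\cH\}$ is closed under mixtures, the converse of (iii) holds
when $q>1$ and can fail when $q=1$.
\end{corollary}

The proof is in Appendix~\ref{app:thresholds}. The last assertion is an out-of-sample counterpart
of the characterization of learnability by \citet{SSSS10}.

We now turn to tail bounds. Any tail bound for the deleted estimate yields one for the
resubstitution estimate once $\Rdel-\Rres$ is controlled.

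\begin{theorem}[Tails]
\label{thm:tails}
\emph{(a)} For every rule, distribution, $q\ge1$ and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
|\Rdel-\Rres|\le(2n^2/\delta)^{1/q}\beta_q^*(n,P).
\]
\emph{(b)} For $n\ge4$ and $e^{-n/2}\le\delta<1$, there are a rule and a distribution such that
\[
\bar\beta_q(n)\le\Big(\frac{17\,\delta\,(3+\log(1/\delta))^3}{n^2}\Big)^{1/q}
\quad\text{for all } q\ge1,
\]
while with probability at least $\delta$ we have $\Rres=0$, $\Rdel=1$ and $R(\A(S_n))\ge1/2$.
\end{theorem}

The exponential bounds of \citet{AS19} assume that the stability coefficients grow at most like
$\sqrt q$. Under this growth condition, the two parts of Theorem~\ref{thm:tails} match up to a
constant.

\begin{corollary}[The price of dropping $\gamma_q$]
\label{cor:tails}
If $\beta_q^*(n,P)\le\sigma\sqrt q$ for all $q\ge1$, then with probability at least $1-\delta$,
\[
|\Rdel-\Rres|\le e\sigma\sqrt{\log(2n^2/\delta)}.
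\]
Conversely, for $\sigma>0$, $n\ge100$ and $e^{-n/2}\le\delta<1$, there are a rule with
$\bar\beta_q(n)\le\sigma\sqrt q$ for all $q\ge1$ and a distribution under which
$\Rdel-\Rres\ge\min\{1,\sigma\sqrt{\log(n/\delta)/2}\}$ with probability at least $\delta$.
\end{corollary}

Both results are proved in Appendix~\ref{app:tails}.

\section{Main Tool}
\label{sec:tool}

Fix $\A$, $P$, $n$ and $q$, and write $b=\beta_q^*(n,P)$ and $r(S)=R(\A(S))$. The risk is always
taken with respect to $P$. For $N\ge2$, let the \emph{pool} $Z_1,\dots,Z_N$ be independent draws
from $P$. Let $I_0,I_1,\dots,I_n$ be uniform on $\{1,\dots,N\}$, and let $(J,J')$ be uniform on
ordered pairs of distinct indices. The pool, the $I_i$ and the pair $(J,J')$ are mutually
independent. Put
\[
T=(Z_{I_1},\dots,Z_{I_{n-1}}),\qquad S^*=T+Z_{I_n},\qquad
D(z,x)=\ell(\A(T+z),x)-\ell(\A(T),x).
\]
We call $S^*$ a \emph{resample}. Given the pool, it is an independent sample from $P_N$. Hence
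\begin{equation}
\label{eq:budget}
\E|D(Z_{I_n},Z_{I_0})|^q\le b^q\qquad\text{for }2n\le N\le n^2.
\end{equation}

\subsection{Stability on a Pool}

The single inequality \eqref{eq:budget} controls the loss at three kinds of test points: the
removed example, another example from the pool, and a fresh draw from $P$.

\begin{lemma}
\label{lem:pool}
For $2n\le N\le n^2$,
\[
\|D(Z_J,Z_J)\|_q\le N^{1/q}b,\quad
\|D(Z_{J'},Z_J)\|_q\le2^{1/q}b,\quad
\|r(T+Z_J)-r(T)\|_q\le2^{1/q}b.
\]
\end{lemma}

\begin{proof}
The first two bounds follow by restricting \eqref{eq:budget} to the events $\{I_0=I_n\}$ and
$\{I_0\ne I_n\}$, whose probabilities are $1/N$ and at least $1/2$. For the third, condition on
$I_1,\dots,I_n$. With probability at least $1-n/N\ge1/2$, the index $I_0$ differs from all of them.
In that case $Z_{I_0}$ has law $P$ and is independent of $S^*$. Thus $\E|D(Z_{I_n},X)|^q\le2b^q$
for an independent $X\sim P$. Apply Jensen's inequality in $X$, and note that $J$ can replace $I_n$
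without changing the distribution.
\end{proof}

\subsection{Removing All Copies of an Example}

An example can occur several times in a resample, and deleting one copy does not make it a fresh
test point. The next lemma removes all copies at a constant cost.

\begin{lemma}
\label{lem:copies}
Let $N\ge2n$, and let $\varphi(S,x)$ be bounded and symmetric in $S\in\cX^n$. Let $\varphi_0$ be
its expectation when $S$ is a resample from a pool of size $N-1$ and $x$ is an independent draw
from $P$. For a pool of size $N$, put
\[
Y=\varphi(T+Z_J,Z_J)-\varphi(T+Z_{J'},Z_J),\qquad M=\#\{1\le i\le n-1:I_i=J\}.
\]
Then
\begin{align}
|\E\varphi(T+Z_J,Z_J)-\varphi_0|&\le2\,\E\big|\E[Y\mid M]\big|,\label{eq:copies1}\\
|\E\varphi(S^*,Z_J)-\varphi_0|&\le\frac{3n}{N}\,\E\big|\E[Y\mid M]\big|.\label{eq:copies2}
\end{align}
\end{lemma}

\begin{proof}
For $0\le j\le n$, let $g(j)=\E\varphi(S,Z_1)$, where $S$ consists of $j$ copies of $Z_1$ and $n-j$
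independent uniform draws from $Z_2,\dots,Z_N$. Then $g(0)=\varphi_0$. Given $J$ and $M=j$, the
remaining $n-1-j$ indices of $T$ and the index $J'$ are independent and uniform on the indices
other than $J$. By symmetry,
\[
g(j+1)-g(j)=\E[Y\mid M=j],\qquad 0\le j\le n-1.
\]
Let $M^+=M+\ind{I_n=J}$. The expectations on the left of \eqref{eq:copies1} and \eqref{eq:copies2}
equal $\E g(M+1)$ and $\E g(M^+)$, and
\begin{align*}
\E g(M+1)-g(0)&=\sum_{j=0}^{n-1}\PP(M\ge j)\,\E[Y\mid M=j],\\
\E g(M^+)-g(0)&=\sum_{j=0}^{n-1}\PP(M^+\ge j+1)\,\E[Y\mid M=j].
\end{align*}
The variable $M$ is binomial with parameters $n-1$ and $1/N$, so $p_j=\PP(M=j)$ satisfies
\[
\frac{p_{j+1}}{p_j}=\frac{n-1-j}{(j+1)(N-1)}\le\frac nN\le\frac12.
\]
Therefore $\PP(M\ge j)\le2p_j$ and $\PP(M^+\ge j+1)\le2p_{j+1}+p_j/N\le(3n/N)p_j$. Substituting
these bounds proves the lemma.
\end{proof}

\section{Proofs of the Upper Bounds}
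\label{sec:upper}

For a pool of size $N$, let
\[
F(N)=\E\,r(S^*),\qquad G(N)=\E\,\Rhat(\A(S^*),S^*)
\]
be the expected risk and the expected training error on a resample. For Theorem~\ref{thm:erm} we
choose $N_1=\max\{2n,\lceil n^{2-1/q}\rceil\}$, which satisfies
$N_1\le\min\{n^2,2n^{2-1/q}\}$, and write
\begin{equation}
\label{eq:three}
\E\,r(S_n)-\mu_n=
\underbrace{\E\,r(S_n)-F(N_1-1)}_{\mathrm{I}}
+\underbrace{F(N_1-1)-G(N_1)}_{\mathrm{II}}
+\underbrace{G(N_1)-\mu_n}_{\mathrm{III}}.
\end{equation}
Only Term III uses that $\A$ is an approximate minimizer.

\subsection{Upper Bounding Term I}

\begin{lemma}
\label{lem:I}
$|\E\,r(S_n)-F(N_1-1)|\le\big(12+12\,\Phi_q(n)+24\,n^{1/q}\big)b$.
\end{lemma}

\begin{proof}
Let $N\ge2n$, and apply \eqref{eq:copies2} with $\varphi(S,x)=r(S)$, so that
$Y=r(T+Z_J)-r(T+Z_{J'})$. Let $B$ be the event that $J$ or $J'$ belongs to
$\{I_1,\dots,I_{n-1}\}$. Outside $B$, given all the indices, $Z_J$ and $Z_{J'}$ have law $P$ and
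are independent of $T$, so $Y$ has conditional mean zero. Consequently,
\begin{equation}
\label{eq:step}
|F(N)-F(N-1)|\le\frac{3n}{N}\,a(N),\qquad\text{where } a(N)=\E[\,|Y|\,\mathbf{1}_B].
\end{equation}

Suppose first that $N\le n^2$. Lemma~\ref{lem:pool} gives $\|Y\|_q\le2^{1+1/q}b$, and
$\PP(B)\le2n/N$. By H\"older's inequality,
\begin{equation}
\label{eq:small}
a(N)\le4b\,(n/N)^{1-1/q}.
\end{equation}

For $N>n^2$ we compare with the pool of size $n^2$. Consider the pattern of equalities among the
$n+1$ indices $I_1,\dots,I_{n-1},J,J'$. The pattern determines whether $B$ occurs, and the
conditional law of $Y$ given the pattern does not depend on $N$. A given pattern with $J\ne J'$ and
$d$ distinct indices has probability
\[
N^{d-n-1}\prod_{i=2}^{d-1}(1-i/N).
\]
On $B$ we have $d\le n$. The product is at most $1$, and for a pool of size $n^2$ it is at least
$1-\sum_{i<n}i/n^2\ge1/2$. Each pattern in $B$ is thus at most $2n^2/N$ times as likely as it is
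for a pool of size $n^2$. Together with \eqref{eq:small}, this gives
\begin{equation}
\label{eq:large}
a(N)\le\frac{2n^2}{N}\,a(n^2)\le\frac{8b\,n^{1+1/q}}{N}.
\end{equation}

As $N\to\infty$, the indices $I_1,\dots,I_n$ are distinct with probability tending to one, so
$F(N)\to\E\,r(S_n)$. We sum \eqref{eq:step} over $N\ge N_1$. By \eqref{eq:large}, the terms with
$N>n^2$ contribute at most $24b\,n^{1/q}$. By \eqref{eq:small}, the others contribute at most
\[
12b\sum_{N=N_1}^{n^2}\Big(\frac nN\Big)^{2-1/q}
\le12b\Big(1+\int_{n^{2-1/q}}^{n^2}\Big(\frac nx\Big)^{2-1/q}dx\Big)
=12b\Big(1+n^{1/q}\int_1^{n^{1/q}}u^{-1/q}\,du\Big),
\]
where we substituted $u=n^2/x$. This is at most $12b(1+\Phi_q(n))$.
\end{proof}

\subsection{Upper Bounding Term II}

\begin{lemma}
\label{lem:II}
For $2n\le N\le n^2$, we have $|F(N-1)-G(N)|\le4N^{1/q}b$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:copies1} with $\varphi(S,x)=\ell(\A(S),x)$. Here $\varphi_0=F(N-1)$, and
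$\E\varphi(T+Z_J,Z_J)=G(N)$ by symmetry. Moreover, $Y=D(Z_J,Z_J)-D(Z_{J'},Z_J)$, so
$\E|Y|\le2N^{1/q}b$ by Lemma~\ref{lem:pool}.
\end{proof}

\subsection{Upper Bounding Term III}

On average, repeats can only make a sample easier to fit.

\begin{lemma}
\label{lem:III}
If $\A$ is an $\eta$-ERM at size $n$, then $G(N)\le\mu_n+\eta$ for every $N$.
\end{lemma}

\begin{proof}
The $\eta$-ERM property under $P_N$ gives $G(N)\le\E\inf_h\Rhat(h,S^*)+\eta$. Condition on
$I_1,\dots,I_n$, and let $v\in\mathbb{R}^n$ list the multiplicities of the distinct indices, padded
with zeros. The conditional expectation of the infimum is
\[
m(v)=\E\inf_h\frac1n\sum_{i=1}^nv_i\,\ell(h,X_i).
\]
The function $m$ is concave and invariant under permutations of $v$. The average of all
permutations of $v$ is $(1,\dots,1)$, so $m(v)\le m(1,\dots,1)=\mu_n$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:general}(a), \ref{thm:erm}(a) and~\ref{thm:learn}(a)}

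\begin{proof}[Proof of Theorem~\ref{thm:erm}(a)]
The integrand in \eqref{eq:Phi} is at least $(2n^{1/q})^{-1/q}$, so
\[
2\Phi_q(n)\ge n^{2/q-1/q^2}\ge n^{1/q}\ge1.
\]
Lemma~\ref{lem:I} then gives $\mathrm{I}\le84\,\Phi_q(n)b$. Since $N_1^{1/q}\le2n^{2/q-1/q^2}$,
Lemma~\ref{lem:II} gives $\mathrm{II}\le16\,\Phi_q(n)b$. Lemma~\ref{lem:III} gives
$\mathrm{III}\le\eta$. Substitute these bounds in \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(a)]
The expected risk of $\A^*$ is $F(2n-1)$. By Lemmas~\ref{lem:II} and~\ref{lem:III} with $N=2n$,
it is at most $\mu_n+\eta+4(2n)^{1/q}b$. Now use \eqref{eq:mu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Take $N=n^2$. The indices $I_1,\dots,I_{n-1},J$ are distinct with probability at least $1/2$, and
given this event $T+Z_J$ has the law of $S_n$. Lemma~\ref{lem:pool} therefore yields
$\frac12\gamma_q^q(n,P)\le n^2b^q$. Similarly, $I_0,\dots,I_n$ are distinct with probability at
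least $1/4$, so \eqref{eq:budget} yields $\beta_q^q(n,P)\le4b^q\le2n^2b^q$. Finally,
$\E\ell(\A(S_{n-1}),X_n)=\E\ell(\A(S_{n-1}),X)$, which implies
\[
\big|\E[R(\A(S_n))-\Rres]\big|\le\beta_1(n,P)+\gamma_1(n,P)\le2(2n^2)^{1/q}b\le4n^{2/q}b.
\qedhere
\]
\end{proof}

\section{Examples (Stable Rules That Overfit)}
\label{sec:examples}

The first two examples use the same problem. Let $\cX=[0,1]$. A hypothesis is a pair $(t,V)$, with
$t\in[0,1]$ and $V\subset\cX$ finite, and its loss is
\[
\ell((t,V),x)=t\,\ind{x\notin V}.
\]
Under an atomless distribution its risk is $t$, and $R^\star=0$.

For a sequence $S$, let $V(S)$ be its set of values, and let $K(S)=|S|-|V(S)|$ be its number of
repeats. Call a position \emph{repeated} if its value also occurs at another position. There are at
most $2K(S)$ repeated positions. In the stability calculations, $U=(X_1,\dots,X_n,X)$ consists of
independent draws from an arbitrary distribution. We use that, given the multiset of values of
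$S_n$ or of $U$, the order of that sequence is uniformly random.

\subsection{Memorizing Until the First Repeat}
\label{sec:first}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $\A(S)=(1,V(S))$ if $K(S)=0$, and $\A(S)=(1,\emptyset)$ otherwise. Under an atomless
distribution, $\Rres=0$ and $R(\A(S_n))=1$ almost surely.

The losses of $\A(S_n)$ and $\A(S_{n-1})$ at $X$ can differ in only two ways. Either $K(S_n)=0$ and
$X=X_n$, or $K(S_{n-1})=0$ and both $X_n$ and $X$ occur in $S_{n-1}$. In both cases $K(U)\le2$ and
the last two positions of $U$ are repeated. When $K(U)\le2$, at most four positions are repeated.
The losses therefore differ with probability at most $4\cdot3/(n(n+1))\le12/n^2$.
\end{proof}

\subsection{A Minimizer That Improves With Each Repeat}

\begin{proof}[Proof of Theorem~\ref{thm:erm}(b)]
Let $W(x)=\int_1^{1+x}u^{-1/q}\,du$ and $w_n=W(n^{1/q})$, so that $\Phi_q(n)=n^{1/q}w_n$. For a
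sequence $S$ of length $n\ge1$, define
\[
\A(S)=\big(\psi_n(K(S)),\,V(S)\big),\qquad \psi_n(k)=\big(1-W(k)/w_n\big)_+.
\]
The training error is always zero, so $\A$ is an ERM. Under an atomless distribution, its risk is
$\psi_n(0)=1$ almost surely. It remains to bound its stability.

We first account for the change from $\psi_{n-1}$ to $\psi_n$. For $s\ge1$,
\[
\frac{d}{ds}W(s^{1/q})\le s^{1/q-1-1/q^2}=s^{-1/q-(1-1/q)^2}\le s^{-1/q},
\]
so $w_n-w_{n-1}\le2n^{-1/q}$. On $y\ge0$, the function $(1-y/w_n)_+-(1-y/w_{n-1})_+$ is nonnegative
and is largest at $y=w_{n-1}$. Hence, for every $k$,
\begin{equation}
\label{eq:drift}
0\le\psi_n(k)-\psi_{n-1}(k)\le\frac{w_n-w_{n-1}}{w_n}\le\frac{2}{\Phi_q(n)}.
\end{equation}
Up to this error, the change in the loss at $X$ is
\[
\Delta=\psi_n(K(S_n))\,\ind{X\notin V(S_n)}-\psi_n(K(S_{n-1}))\,\ind{X\notin V(S_{n-1})}.
\]
For $k\ge1$ we have $W'\le k^{-1/q}$ on $[k-1,\infty)$, and therefore
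\begin{equation}
\label{eq:psi}
0\le\psi_n(k-1)-\psi_n(k)\le\frac{k^{-1/q}}{w_n},\qquad
\psi_n(k-1)\le\frac{n^{1/q}k^{-1/q}}{w_n}.
\end{equation}
We split $\E|\Delta|^q$ into two parts.

\emph{The removed example is repeated.} Suppose that $X_n\in V(S_{n-1})$, and let $k=K(S_n)\ge1$.
Then $V(S_n)=V(S_{n-1})$ and $K(S_{n-1})=k-1$, so $|\Delta|^q\le1/(kw_n^q)$ by \eqref{eq:psi}.
Given the multiset of values of $S_n$, this case has probability at most $2k/n$. It contributes at
most $2/(nw_n^q)$.

\emph{The removed example is not repeated.} Suppose that $X_n\notin V(S_{n-1})$. Then
$K(S_n)=K(S_{n-1})$, and $\Delta=0$ unless $X=X_n$. If $X=X_n$, let $k=K(U)=K(S_n)+1$. By
\eqref{eq:psi}, $|\Delta|^q=\psi_n(k-1)^q\le n/(kw_n^q)$. The last two positions of $U$ hold a value
that occurs exactly twice in $U$, and there are at most $k$ such values. Given the multiset of
values of $U$, this has probability at most $2k/(n(n+1))$. The contribution is again at most
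$2/(nw_n^q)$.

Since $nw_n^q=\Phi_q(n)^q$, we obtain $\|\Delta\|_q\le4^{1/q}/\Phi_q(n)$. Adding \eqref{eq:drift}
gives $\bar\beta_q(n)\le6/\Phi_q(n)$.
\end{proof}

This problem is easy to learn by choosing $t=0$. Some consistent rule has to exist: since
$\Phi_q(n)/n^{1/q}\to\infty$, Theorem~\ref{thm:learn}(a) shows that every example for
Theorem~\ref{thm:erm}(b) lies in a learnable problem.

Convexity does not rule out the example. Take the Hilbert space with one basis vector $e_V$ for
each finite set $V$, and on its unit ball use the convex, $1$-Lipschitz loss
$\ell(h,x)=(\sum_{V\not\ni x}h_V^2)^{1/2}$. Then $te_V$ has the same loss function as $(t,V)$.
Losses of this form were used by \citet{SSSS10} to show that an ERM can fail on a learnable convex
problem.

\subsection{Least Squares With a Lookup Table}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(b)]
Let $\cX=\mathbb{N}\times[0,1]$, let $\cH$ consist of all functions $\mathbb{N}\to[0,1]$, and let
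$\ell(h,(u,y))=(h(u)-y)^2$. At input $u$, let $\A$ predict the mean of the training responses with
that input, or zero if there are none. This rule is an ERM.

Let $p_u$ be the probability of input $u$, and let $M_u$ be its count in $S_{n-1}$. Removing an
example with input $u$ changes the prediction only at $u$, and by at most $1/(1+M_u)$. The loss
changes by at most twice as much. For $p_u>0$ we have
$\E(1+M_u)^{-1}=(1-(1-p_u)^n)/(np_u)$, so
\[
\beta_q^q(n,P)\le2^q\sum_up_u^2\,\E\frac1{1+M_u}\le\frac{2^q}{n}.
\]

The rest is the usual no-free-lunch argument. Let the input be uniform on $\{1,\dots,d\}$, and let
the response be a uniformly random binary function of the input. Then $R^\star=0$. At an unseen
input, any prediction has average loss at least $1/4$. A rule with $m$ examples thus has average
risk at least $(1-m/d)/4$. Let $d\to\infty$.
\end{proof}

\section{Concluding Remarks}
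\label{sec:conclusion}

The in-sample coefficients of \citet{AS19} can be eliminated when the out-of-sample coefficients
are also controlled under empirical distributions, and our examples give the exact order of the
cost. At stability $1/n$ under every distribution, generalization is guaranteed for all rules
precisely when $q>2$, and for all empirical risk minimizers precisely when $q>1$. All three factors
become constant once $q$ is of order $\log n$.

Two questions remain. First, Theorem~\ref{thm:erm} is a statement about expectations. We have not
determined the worst tail of a minimizer for fixed $q$, and the rule that proves
Theorem~\ref{thm:tails}(b) is not a minimizer. Second, our sharpest examples react to exact repeats.
It would be useful to know which natural conditions on a rule reduce the factor to $n^{1/q}$
without resampling.

\appendix

\section{Proof of Corollary~\ref{cor:thresholds}}
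\label{app:thresholds}

\paragraph{Statement (i).}
By Theorem~\ref{thm:general}(a), $\E|\Rdel-\Rres|\le\gamma_q(n,P)\to0$ uniformly in $P$. For the
deleted estimate we recall the classical second moment argument \citep{RW78,DW79}. Let
$g_i=\ell(\A(S_n^{-i}),X_i)-R(\A(S_n^{-i}))$. For $i=1,2$, let $g_i'$ be the same expression with
both $X_1$ and $X_2$ removed from the training set. Integrating over $X_1$ or $X_2$ shows that
$\E g_1g_2'=\E g_1'g_2=\E g_1'g_2'=0$. Hence
\[
\E g_1g_2=\E(g_1-g_1')(g_2-g_2')\le\beta_2^2(n-1,P)\le\beta_1(n-1,P).
\]
It follows that $\E|\Rdel-R(\A(S_n))|\le\beta_1(n,P)+\sqrt{1/n+\beta_1(n-1,P)}$, which tends to
zero uniformly in $P$.

\paragraph{Statement (ii).}
Theorem~\ref{thm:erm}(a) and \eqref{eq:mu} give consistency, and they show that
$\E[R(\A(S_n))-\Rres]\le o(1)$ uniformly in $P$. Since $R(\A(S_n))\ge R^\star$, we also have
\[
\E\big(\Rres-R(\A(S_n))\big)_+\le\eta_n+\E\big(\inf_h\Rhat(h,S_n)-R^\star\big)_+
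\le\eta_n+n^{-1/2}.
\]
The last step compares the infimum with a fixed hypothesis whose risk is arbitrarily close to
$R^\star$. The identity $|y|=y+2(-y)_+$ now gives generalization.

\paragraph{Statement (iii) and sharpness.}
By Theorem~\ref{thm:learn}(a), the rule $\A^*$ is consistent, where we discard one example if the
sample size is even. Parts (b) of Theorems~\ref{thm:general}, \ref{thm:erm} and~\ref{thm:learn}
refute the three statements with $O(\cdot)$ in place of $o(\cdot)$.

\paragraph{The converse of (iii) for $q>1$.}
This direction is the known subsampling argument \citep{EEP05,SSSS10}, included for completeness.
Let $\mathsf{L}$ be a rule whose expected excess risk with $m$ examples is at most
$\varepsilon_m\to0$. Let $\mathsf{L}_m(S)$ be the mixture of its outputs over its own randomness
and over all ordered $m$-tuples of distinct positions of $S$. Extend this to real $m\ge1$ by linear
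interpolation, and set $\A(S_n)=\mathsf{L}_{\log n}(S_n)$ for $n\ge3$.

Removing an example changes the loss of $\mathsf{L}_m(S_n)$ at any point by at most
$\lceil m\rceil/n$, and this loss is $1$-Lipschitz in $m$. Thus
$\bar\beta_q(n)=O(\log n/n)=o(n^{-1/q})$. For integer $m$,
\[
\E\Rhat(\mathsf{L}_m(S_n),S_n)\le R^\star+\varepsilon_m+m/n.
\]
Now train $\mathsf{L}$ on $m$ draws from $P_n$ and test it on one more draw from $P_n$. Its expected
loss is at most $\mu_n+\varepsilon_m$. The $m+1$ indices are distinct with probability at least
$1-(m+1)^2/n$, and given this event the expected loss is at least $R^\star$. Hence
$R^\star\le\mu_n+\varepsilon_m+(m+1)^2/n$. Taking for $m$ the two integers nearest to $\log n$
shows that $\A$ is an asymptotic ERM.

\paragraph{Failure of the converse for $q=1$.}
Take $\cX=\{0,1\}$, $\cH=[0,1]$ and $\ell(h,x)=|h-x|$. This problem is learnable and closed under
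mixtures. Let $f(p)=\E\,\A(S_n)$ under the Bernoulli distribution with mean $p$. For
$1/4\le p\le3/4$,
\[
f'(p)=n\,\E[\A(S_{n-1}+1)-\A(S_{n-1}+0)]\le4n\bar\beta_1(n),
\]
because each value of $X_n$ has probability at least $1/4$. An asymptotic ERM has $f(1/4)\to0$ and
$f(3/4)\to1$. Therefore $\bar\beta_1(n)\ge(1-o(1))/(2n)$. \qed

\section{Proofs of Theorem~\ref{thm:tails} and Corollary~\ref{cor:tails}}
\label{app:tails}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
(a) Minkowski's inequality gives $\|\Rdel-\Rres\|_q\le\gamma_q(n,P)$. Apply
Theorem~\ref{thm:general}(a) and Markov's inequality.

(b) We modify the rule of Section~\ref{sec:first}. Let $k=\lfloor\log(1/\delta)\rfloor\le n/2$, and
fix $k$ distinct points of $[0,1]$, called \emph{anchors}. A sequence is \emph{clean} if it has no
repeats and contains every anchor. Let $\A(S)=(1,V(S))$ if $S$ is clean, and
$\A(S)=(1,\emptyset)$ otherwise.

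For integers $c\ge1$, put $s(c)=c^ce^{-c}/c!$. This sequence is decreasing, $s(1)=1/e$, and
Stirling's bounds give $\sqrt{2\pi c}\le1/s(c)\le e\sqrt c$. In $m$ multinomial trials, the
probability of given positive counts $c_0,\dots,c_k$ is largest when the cell probabilities are
$c_j/m$. It then equals
\begin{equation}
\label{eq:multi}
\frac{1}{s(m)}\prod_{j=0}^ks(c_j).
\end{equation}

Let $P$ give mass $1/n$ to each anchor and spread the remaining mass uniformly. By
\eqref{eq:multi}, $S_n$ is clean with probability $e^{-k}s(n-k)/s(n)\ge e^{-k}\ge\delta$. On this
event, $\Rres=0$, $\Rdel=1$ and $R(\A(S_n))=1-k/n\ge1/2$.

Now draw $U=(X_1,\dots,X_n,X)$ from an arbitrary distribution. If the losses of $\A(S_n)$ and
$\A(S_{n-1})$ at $X$ differ, then one of the following holds:
\begin{itemize}
\item $S_n$ is clean, $X$ occurs in $S_n$, and $X_n$ is an anchor or equals $X$;
\item $S_{n-1}$ is clean, and both $X_n$ and $X$ occur in $S_{n-1}$.
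\end{itemize}
Let $C$ be the event that $U$ contains every anchor and $K(U)\le2$. In both cases $C$ occurs, the
position of $X$ is repeated, and the position of $X_n$ is repeated or holds an anchor. On $C$, there
are at most $4(k+3)$ such ordered pairs of distinct positions. The event $C$ depends only on the
multiset of values of $U$, so the losses differ with probability at most $4(k+3)\PP(C)/n^2$.

On $C$, the anchor counts satisfy $c_j\ge1$ and $\sum_{j=1}^k(c_j-1)\le2$, which leaves
$\binom{k+2}{2}$ possibilities. The remaining count is $c_0\ge n-1-k\ge(n+1)/5$. By
\eqref{eq:multi}, each possibility has probability at most
\[
e^{-k}\,\frac{s(c_0)}{s(n+1)}\le e^{-k}\,e\sqrt{\frac{5}{2\pi}}\le3e^{-k}.
\]
The losses therefore differ with probability at most $6(k+3)^3e^{-k}/n^2$. Since
$e^{-k}\le e\delta$ and $6e<17$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
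For the upper bound, take $q=\log(2n^2/\delta)$ in Theorem~\ref{thm:tails}(a).

For the lower bound, note that $17(3+x)^3e^{-x/2}\le1000\le n^{3/2}$ for all $x\ge0$ and $n\ge100$.
With $u=\frac12\log(n/\delta)$, the rule of Theorem~\ref{thm:tails}(b) therefore satisfies
\[
\bar\beta_q(n)\le(\delta/n)^{1/(2q)}=e^{-u/q}\le\sqrt{q/u}\qquad\text{for all }q\ge1.
\]
Multiplying the loss by $\min\{1,\sigma\sqrt u\}$ completes the proof.
\end{proof}

\end{document}
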